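# A single-gadget reduction of the Ising model to general matchings

Claude

*Autonomous unpublished manuscript*

**Abstract**

Huber and Law showed that sampling the high temperature expansion of the ferromagnetic Ising model reduces to sampling weighted matchings. This note gives a shorter proof. Every node, whatever its degree, is replaced by the same kind of gadget, and the gadget is verified by one bijection. When the field is positive at every node, one random matching in a graph of linear size and maximum degree 3 gives one exact Ising draw. The Jerrum–Sinclair chain for matchings then yields the running time of Huber and Law. Nonnegative fields that vanish at some nodes are handled, as in their work, by acceptance rejection with at most four matchings on average.

## 1 Introduction

A reduction lets an algorithm for one problem serve for another. For sampling, Huber and Law [4] write $f\le_{\rm SR} g$, and speak of a *simulation reduction*, if each instance of $f$ can be assigned an instance of $g$ and a map $\phi$ carrying the distribution of the second to that of the first. Approximate draws are carried along as well. Every event about $\phi(Y)$ is an event about $Y$, so applying $\phi$ cannot increase total variation distance.

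Two problems are needed. For a graph $G=(V,E)$, put $n=\#V$ and $m=\#E$. For $x\in\{0,1\}^E$, let $\deg_x(i)$ count the edges $e$ at $i$ with $x(e)=1$.

**Name.** HTEIS (High temperature expansion of the ferromagnetic Ising model.)
**Instance.** A graph $G=(V,E)$ with weights $\lambda:E\to[0,1]$ and fields $\mu:V\to[0,1]$.
**Distribution.** On $\{0,1\}^E$, $\pi_{\rm hte}(x)=w(x)/Z_{\rm hte}$, where
$$w(x)=\prod_{e:\,x(e)=1}\lambda(e)\prod_{i:\,\deg_x(i)\text{ odd}}\mu(i).$$

**Name.** MATCH (Weighted matchings.)
**Instance.** A graph $G'=(V',E')$ with weights $\lambda':E'\to[0,\infty)$.
**Distribution.** On the matchings $M$ of $G'$, $\pi_{\rm match}(M)=\prod_{f\in M}\lambda'(f)/Z_{\rm match}$.

The parameters $\lambda$ and $\mu$ are the hyperbolic tangents of the Ising couplings and external fields [6, 11]. Isolated nodes do not affect $\pi_{\rm hte}$, so assume there are none and that $2\le n\le 2m$. Running times count operations on real numbers, including roots and random draws, at unit cost.

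**Earlier work.** Fisher [2] used triangles to turn even subgraphs into perfect matchings. Heilmann and Lieb [3] related the Ising model to monomer-dimer systems and obtained another proof of the Lee–Yang theorem. McQuillan [8] studied matching gadgets in general, for reductions to counting perfect matchings, a problem for which a recent preprint [9] gives an approximation scheme. The obstacle to using perfect matching gadgets here is that MATCH cannot force any node to be covered.

Huber and Law [4] overcome this in two stages. They first split nodes until all degrees are at most 3, controlling the loss of field by a calculus inequality. They then use separate gadgets for degrees 1, 2 and 3. The last of these is weighted by a root of a cubic and checked case by case.

The ingredients below come from [2] and [4]. The chain of triangles is Fisher's. The edge called a *link* is the degree 2 gadget of [4], and dividing a field by taking roots is also from [4]. The simplification is to place the links so that *every node lies in exactly one link*. Summing over the links then disposes of all unmatched nodes at once, and only a parity count remains. No preliminary degree reduction, cubic equation or case analysis by degree is needed. The aim is a simpler proof; faster direct samplers are known [1].

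**Theorem 1.1.** *Consider an instance of HTEIS, and let $0<\epsilon<1$.*

*(a) If $\mu(i)>0$ for all $i$, it is simulation reducible to an instance of MATCH that can be built in time $O(m)$. The new graph has $8m+2n$ nodes, $11m+n$ edges, maximum degree 3, and weights at most $\max_i[(2\deg(i)+1)/\mu(i)]^2$. The map $\phi$ reads off the status of $m$ designated edges.*

*(b) If $\mu(i)>0$ for all $i$, this reduction and the Jerrum–Sinclair chain for MATCH give a draw within total variation distance $\epsilon$ of $\pi_{\rm hte}$ in time*
$$O\!\left(m^2\max_i\left[\frac{\max\{\deg(i)-2,\,1\}}{\mu(i)}\right]^4\left[m+\ln\epsilon^{-1}\right]\right).$$

*(c) For any $\mu:V\to[0,1]$, put $\mu^+(i)=\max\{\mu(i),1/n\}$. An exact draw from $\pi_{\rm hte}$ can be made using, on average, at most four draws from the MATCH instance built for $\mu^+$. Part (b) holds for the expected time, with $\mu^+$ in the bound.*

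This is Theorem 1.2 of [4], with two conventions of its proof made explicit. First, the factor printed there as $\deg(i)-2$ must be read as at least 1, since otherwise the bound would be zero on a cycle. Second, the time bound is vacuous when a field vanishes, and [4] also treats that case by rejection. The definition in [4] formally allows $\mu(i)>1$, which no real Ising field produces. Section 4 covers the reduction in that range too.

Section 2 states the one outside result that is used. Section 3 gives the construction and ends with the proof of Theorem 1.1. Section 4 records some consequences.

## 2 Approximately sampling MATCH with a Markov chain

Part (b) needs a sampler for MATCH. The following is the chain of Jerrum and Sinclair [5] with the analysis of Sinclair [10]; see also [7]. The same bound is the starting point in [4].

**Proposition 2.1** ([5, 10]). *Let $G'=(V',E')$ have positive edge weights $\lambda'$, and put $\Lambda=\max\{1,\max_f\lambda'(f)\}$. There is a Markov chain on the matchings of $G'$, with steps costing $O(1)$ operations, that from any start $M_0$ is within total variation distance $\epsilon$ of $\pi_{\rm match}$ after*
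$$O\!\left(\#E'\,\#V'\,\Lambda^2\left[\ln\pi_{\rm match}(M_0)^{-1}+\ln\epsilon^{-1}\right]\right)$$
*steps.*

Edges of weight zero are deleted before the chain is run.

## 3 Reduction of Ising to matchings

Until the proof of part (c), assume that $0<\mu(i)\le1$ for all $i$.

**The graph.** Let $i$ be a node of $G$, with incident edges $e_1,\dots,e_d$. Its gadget consists of:

- disjoint *triangles* $a_kb_kc_k$, for $1\le k\le d$;
- further nodes $b_0$, $a_{d+1}$ and $p_1,\dots,p_d$, where $p_k$ is the *port* for $e_k$;
- *links* $\{b_k,a_{k+1}\}$ for $0\le k\le d$, and $\{c_k,p_k\}$ for $1\le k\le d$.

```
         p1          p2                  pd
         ||          ||                  ||
         c1          c2                  cd
        /  \        /  \                /  \
 b0 == a1--b1 ==== a2--b2 == ... ===== ad--bd == a(d+1)
```
*Figure 1: The gadget for a node of degree $d$. Double lines are links.*

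The gadget has $L=2d+1$ links, and they partition its nodes. For each $e=\{i,j\}\in E$, join the two ports for $e$ by an *exterior edge* $e'$. This completes $G'$. For a matching $M$ of $G'$, define $\phi(M)\in\{0,1\}^E$ by setting $[\phi(M)](e)=1$ exactly when $e'\in M$.

**The weights.** Define $\nu=\nu_i\in(0,1]$ by
$$\left(\frac{1-\nu}{1+\nu}\right)^{L}=\frac{1-\mu(i)}{1+\mu(i)}.$$
For $z\in\{0,1\}^L$, let $|z|$ be the number of ones. Let $S_0=S_0(i)$ and $S_1=S_1(i)$ be the sums of $\nu^{|z|}$ over $|z|$ even and $|z|$ odd, respectively. Since $S_0\pm S_1=(1\pm\nu)^L$, the definition of $\nu$ says that
$$S_1=\mu(i)\,S_0. \tag{3.1}$$
Every odd vector arises from an even one by changing one of its $L$ entries from 0 to 1. Hence $S_1\le L\nu S_0$, and so
$$\nu_i\ge\frac{\mu(i)}{2\deg(i)+1}. \tag{3.2}$$

The weights of the MATCH instance are
$$\lambda'(f)=\begin{cases}\nu_i^{-2} & f\text{ is a triangle edge in the gadget of } i,\\[2pt] \nu_i^{-2}-1 & f\text{ is a link in the gadget of } i,\\[2pt] \lambda(e)/(\nu_i\nu_j) & f=e'\text{ with } e=\{i,j\}.\end{cases}$$

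Multiply the weight $\prod_{f\in M}\lambda'(f)$ by $\nu_i$ once for each node in the gadget of $i$, for every $i$. This factor does not depend on $M$, so the result $W(M)$ is proportional to $\pi_{\rm match}(M)$. It is the product of the following terms.

| Object | Factor in $W(M)$ |
|---|---|
| unmatched node in the gadget of $i$ | $\nu_i$ |
| link of $M$ in the gadget of $i$ | $1-\nu_i^2$ |
| triangle edge of $M$ | $1$ |
| exterior edge $e'$ of $M$ | $\lambda(e)$ |

**Lemma 3.1.** *For every $x\in\{0,1\}^E$,*
$$\sum_{M:\,\phi(M)=x}W(M)=w(x)\prod_{i\in V}S_0(i).$$

*Proof.* The exterior edges of $M$ are fixed by $x$, and contribute $\prod_{e:x(e)=1}\lambda(e)$. The remaining choices are independent between gadgets, so consider the gadget of one node $i$, of degree $d$.

First choose at most one edge in each triangle. This can be done in $4^d$ ways, and never conflicts with an exterior edge. Set $y(v)=1$ if $v$ is covered by a triangle edge or an exterior edge of $M$, and $y(v)=0$ otherwise.

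*Sum over the links.* The links partition the nodes, so this sum is a product over links. A link $\{u,v\}$ can be used only if $y(u)=y(v)=0$. Together with its two ends, it contributes
$$\begin{cases}1 & \text{if } y(u)=y(v)=1,\\ \nu & \text{if } y(u)\ne y(v),\\ \nu^2+(1-\nu^2)=1 & \text{if } y(u)=y(v)=0.\end{cases}$$
The product is therefore $\nu^{|z|}$, where $z\in\{0,1\}^L$ marks the links whose ends have different values of $y$.

*Sum over the triangles.* The claim is that the $4^d$ choices correspond bijectively to the vectors $z$ with $|z|\equiv\deg_x(i)\pmod 2$. Each triangle has an even number of nodes with $y=1$, and $y(b_0)=y(a_{d+1})=0$. So, modulo 2,
$$|z|\equiv\sum_v y(v)\equiv\sum_{k=1}^d y(p_k)=\deg_x(i),$$
where $v$ runs over the gadget.

Next, $z$ determines the choice. The values $y(p_k)$ are given by $x$, so $z$ determines every $y(c_k)$. Now start from $y(b_0)=0$ and move from left to right. A link gives $y(a_k)$ from $y(b_{k-1})$, and a triangle gives $y(b_k)\equiv y(a_k)+y(c_k)$. The values of $y$ on a triangle identify its chosen edge, if any. Thus the correspondence is injective. There are exactly $2^{L-1}=4^d$ vectors of the required parity, which proves the claim.

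The gadget therefore contributes $S_0$ if $\deg_x(i)$ is even. If $\deg_x(i)$ is odd, it contributes $S_1$, which equals $\mu(i)S_0$ by (3.1). Multiplying over $i$ gives the lemma. $\square$

*Proof of Theorem 1.1.* **(a)** By Lemma 3.1, if $M\sim\pi_{\rm match}$ then $\mathbb P(\phi(M)=x)$ is proportional to $w(x)$. Hence $\phi(M)\sim\pi_{\rm hte}$. A gadget has $4d+2$ nodes and $5d+1$ edges, and there are $m$ exterior edges, which gives the stated sizes. The maximum degree is 3 by construction. Every weight is at most $\max_i\nu_i^{-2}$, so (3.2) gives the weight bound.

**(b)** Let $M_0$ consist of all links in the gadgets with $\nu_i^2<1/2$. Each of the $4m+n$ links of $G'$, together with its ends, contributes $\max\{\nu_i^2,1-\nu_i^2\}\ge1/2$ to $W(M_0)$. There are at most $2^{11m+n}$ matchings, and each has $W\le1$ by the table. Therefore
$$\pi_{\rm match}(M_0)\ge 2^{-15m-2n}\ge2^{-19m}.$$
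Run the chain of Proposition 2.1 from $M_0$ and apply $\phi$. Both $\#V'$ and $\#E'$ are $O(m)$. By (a), and because $2d+1\le7\max\{d-2,1\}$,
$$\Lambda\le49\max_i\left[\frac{\max\{\deg(i)-2,1\}}{\mu(i)}\right]^2.$$
Substitution in Proposition 2.1 gives the stated time.

**(c)** This is the rejection step of [4], which goes back to [6]. Use (a) to draw $X$ with fields $\mu^+$. Accept it with probability $\prod_{i:\deg_X(i)\text{ odd}}\mu(i)/\mu^+(i)$, and otherwise repeat. The accepted draw has the desired law, and a round succeeds with probability $Z_{\rm hte}(\mu)/Z_{\rm hte}(\mu^+)$.

The average of $\sigma^k(1+\mu\sigma)$ over $\sigma=\pm1$ is $1$ for even $k$ and $\mu$ for odd $k$. Expanding the product over edges therefore shows that
$$Z_{\rm hte}(\mu)=2^{-n}\sum_{\sigma\in\{-1,1\}^V}\ \prod_{\{i,j\}\in E}\bigl(1+\lambda(\{i,j\})\sigma_i\sigma_j\bigr)\prod_{i\in V}\bigl(1+\mu(i)\sigma_i\bigr).$$
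All factors are nonnegative, and $1+\mu(i)\sigma_i\ge(1-1/n)(1+\mu^+(i)\sigma_i)$ for either sign of $\sigma_i$. So a round succeeds with probability at least $(1-1/n)^n\ge1/4$.

For approximate sampling, use (b) with tolerance $\epsilon/8$ in every round. A round still succeeds with probability at least $1/8$, which bounds the expected time. Couple the approximate and exact procedures round by round. The exact one uses at most four rounds on average, so the outputs differ with probability at most $4\cdot\epsilon/8<\epsilon$. $\square$

## 4 Consequences of the reduction

**Partition functions.** For $\mu:V\to(0,1]$, sum Lemma 3.1 over $x$ and undo the rescaling. With $L_i=2\deg(i)+1$, this gives
$$Z_{\rm match}=Z_{\rm hte}\prod_{i\in V}\frac{(1+\nu_i)^{L_i}}{(1+\mu(i))\,\nu_i^{2L_i}}.$$
Thus a relative approximation of $Z_{\rm match}$ gives one of $Z_{\rm hte}$ with the same error. If $G$ has bounded degree and $\mu$ is bounded away from 0, then $G'$ has bounded degree and bounded weights. These are the properties used for the deterministic approximation scheme in Section 5 of [4].

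**Parameters above 1.** The reduction extends to every $\mu:V\to(0,\infty)$. At a node with $\mu(i)>1$, build the gadget for $1/\mu(i)$ and delete $a_{d+1}$. In the proof of Lemma 3.1, this amounts to setting $y(a_{d+1})=1$, which reverses the parity of $|z|$. The gadget then contributes $S_0/\mu(i)$ for even degree and $S_0$ for odd degree, and these are in the required ratio. The time bound in (b) tends to zero as the fields grow, so it cannot apply in this range.

**The unrestricted relation.** The definition of $\le_{\rm SR}$ places no limit on size, and in that bare form HTEIS $\le_{\rm SR}$ MATCH holds for all $\mu:V\to[0,\infty)$. Take a star with one edge of weight $w(x)$ for each $x\neq0$, and send the empty matching to $x=0$. The substance of the theorem, here as in [4], lies in the linear size and the controlled weights.
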